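# Active Perception Without Time-Scale Separation: Almost Global Level Curve Tracking on Complete Graphs in Asymptotically Affine Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active perception strategy of Al-Abri and Zhang, planar agents obtain a body frame from Oja's Principal Component Analysis (PCA) flow and set their speeds from their own field measurements. The existing stability theorem for the coupled system omits the nonlinearity of the field, assumes a spectral gap and fast perception, and lets the exact eigenvectors drive the agents. We analyze the loop in which the output of the PCA flow drives them, for a complete graph and a common initial estimate. The field may be any $C^1$ function whose gradient tends to a nonzero constant at rate $|r|^{-1-\sigma}$, $\sigma>0$, so it may have many local minima. For every perception time constant, all positive gains and almost every initial state, the alignment error, the perception error and every agent's tracking error converge to zero. With zero tracking gain, almost every trajectory is bounded and reaches the desired field value in time average. The proof rests on an identity showing that the swarm widens whenever it turns. We also show that the theorem fails for instantaneous perception, and that this loop cannot track a closed curve forever.

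## I. Introduction

Robots that monitor a scalar field often have to find and follow one of its level curves. This is difficult when they cannot exchange measurements, because a single robot then has no instantaneous estimate of the gradient.

Most cooperative methods pool the measurements. For source seeking, they are combined into a gradient estimate in [2] and into an ascending direction in [3]. For level curve tracking, they feed a cooperative filter in [4] and a two-agent law in [5].

The Speeding-Up and Slowing-Down (SUSD) strategy [6] avoids this exchange. The agents share a heading, and each chooses its speed from its own measurement. Al-Abri and Zhang [1] compute the heading by running Oja's flow [7] on the covariance of the positions. A version for derivative-free optimization appears in [8].

The coupled-system theorem of [1, Sec. V-A] is the closest earlier result. It states that an alignment error $\theta$ and a perception error $\psi$ are uniformly asymptotically stable at zero, under four restrictions:

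1. The terms caused by the nonlinearity of the field are set to zero, which is exact for affine fields.
2. The gradient norm and the eigenvalue gap are assumed to stay between positive constants.
3. The perception time constant $\epsilon$ lies below a threshold determined by those constants.
4. The agents move along the exact eigenvectors, so the perception error does not affect their motion.

Nonlinear fields are treated in [1] by local input-to-state stability and ultimate boundedness, again under a lower bound on the gradient. Results on Oja's flow itself concern a fixed matrix [9], [10] or a prescribed time-varying one [11]. Here the matrix depends on the output of the flow.

In this paper we remove all four restrictions for fields that are asymptotically affine. As in that theorem, the graph is complete and there is a single estimate, common to all agents. The main difficulty is that singular perturbation cannot give such a result, because the system with exact eigenvectors can circle a local minimum forever. Our starting point is an identity for $\epsilon>0$: the variance of the swarm across its heading grows at $2\epsilon$ times the squared turning rate. Either the turning rate is square integrable, or the swarm becomes much wider than the irregularities of the field.

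The first contribution is Theorem 1. With a positive tracking gain, for every $\epsilon>0$ and almost every initial state, $\theta$, $\psi$ and all tracking errors tend to zero at explicit polynomial rates. With zero tracking gain the field errors vanish in time average, and the agents converge if the level curve satisfies a slope condition. The second contribution is Theorem 2, which adds stability and exponential convergence in affine fields, for every $\epsilon>0$. The third is a pair of limitations. Theorem 1 is false for exact eigenvectors, and for $\epsilon>0$ the loop can neither follow a closed curve forever nor, apart from degenerate initial states, settle at a point source. We know of no earlier almost global theorem for this loop. We do not treat incomplete graphs.

Section II formulates the problem and Section III describes the closed loop. Section IV gives the information dynamics, which Section V uses to prove convergence. Section VI proves the limitations and Section VII concludes. The lemmas of Section IV are proved in Section VIII.

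## II. Problem Formulation

### A. Preliminaries

There are $M\ge2$ agents at positions $r_i\in\mathbb R^2$, with center and covariance
$$r_c=\frac1M\sum_i r_i,\qquad C=\sum_i(r_i-r_c)(r_i-r_c)^\top .$$
Agent $i$ measures $z(r_i)$, and the desired field value is $z^d\in\mathbb R$. We write $J$ for the counterclockwise rotation by $\pi/2$.

**Assumption 1.** Every agent senses the relative positions of all the others, and all agents start their PCA flows from the same unit vector.

All agents then hold the same estimate $q(t)$ of the principal axis. It is denoted by $\hat q$ in [1].

**Assumption 2.** The field $z$ is $C^1$, and there are $G\ne0$ and $\sigma>0$ such that
$$\nabla z(r)=G+O(|r|^{-1-\sigma})\quad\text{as }|r|\to\infty. \tag{1}$$

The agents do not know $G$. Assumption 2 places no restriction beyond $C^1$ regularity on any bounded region. For example, it covers a slope plus finitely many Gaussian wells and peaks of any size. It contains the affine fields described by the unforced system of [1]. It excludes the bounded fields with a unique minimum that also motivate [1], to which Proposition 4 applies.

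When $C$ has eigenvalues $\lambda^q>\lambda^n$, let $q^*$ be a unit eigenvector for $\lambda^q$ with $\langle q^*,q\rangle\ge0$. When also $\nabla z(r_c)\neq0$, the errors of [1] are
$$\theta=1+\Big\langle \frac{\nabla z(r_c)}{|\nabla z(r_c)|},Jq^*\Big\rangle,\qquad \psi=1-\langle q^*,q\rangle. \tag{2}$$

### B. Problem Statement

**Problem.** Determine whether $\theta$, $\psi$ and $z(r_i)-z^d$ tend to zero when the estimate $q$ drives the agents, without assuming bounds along the trajectory and without restricting the speed of perception.

## III. The Closed-Loop Active Perception Strategy

### A. The PCA Perception Algorithm

The unit vector $q$ follows Oja's flow with time constant $\epsilon>0$:
$$\epsilon\dot q=(I-qq^\top)Cq,\qquad n=Jq. \tag{3}$$

### B. The Control Law

With a speed gain $k_1>0$ and a tracking gain $k_2\ge0$, the agents move by
$$\dot r_i=f(r_i)\,n+k_2q,\qquad f=k_1(z-z^d). \tag{4}$$

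System (3)–(4) is Algorithm 1 of [1] in continuous time. Its vector field is $C^1$ on $\mathbb R^{2M}\times S^1$, even where the eigenvalues of $C$ coincide. Under Assumption 2 the velocities grow at most linearly, so solutions exist for all time. "Almost every" and "null" refer to Lebesgue measure on this state space.

## IV. The Information Dynamics

Define $x,y\in\mathbb R^M$ by $x_i=\langle r_i-r_c,q\rangle$ and $y_i=\langle r_i-r_c,n\rangle$, and put
$$a=|x|^2,\qquad b=\langle x,y\rangle,\qquad c=|y|^2,\qquad \omega=b/\epsilon .$$
Thus $a,b,c$ are the entries of $C$ in the frame $(q,n)$.

**Lemma 1.** *For any $C^1$ field the following hold.*

*(a) The frame and the variance $a$ satisfy*
$$\dot q=\omega n,\qquad \dot n=-\omega q,\qquad \dot a=2\epsilon\omega^2. \tag{5}$$
*Hence $a$ is nondecreasing, and $\omega\in L^2$ if $a$ is bounded.*

*(b) If all $|r_i|\le R$ on a time interval $I$ of length $T$, then*
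$$k_2T\le 2R+R\int_I|\omega|\,dt. \tag{6}$$
*If moreover $k_2=0$, then*
$$\int_I|f(r_i)|\,dt\le 2R+R\int_I|\omega|\,dt. \tag{7}$$

*(c) Let $k_2=0$, and let $n$ stay within angle $\pi/3$ of a unit vector $m$ on $[t_1,t_2]$. Then agent $i$ travels a distance of at most $2|\langle r_i(t_2)-r_i(t_1),m\rangle|$. If the condition on $n$ holds for all large $t$, then either $r_i$ converges or $|\langle r_i,m\rangle|\to\infty$.*

It is classical that Oja's flow increases $q^\top Cq$ for fixed $C$. Identity (5) holds because the motion (4) contributes nothing to this quantity. It is the counterpart for $\epsilon>0$ of the conservation of $\lambda^q$ found in [1] for exact eigenvectors.

Now impose Assumption 2. Rescale time so that $k_1|G|=1$, which only multiplies $\epsilon$ and $k_2$ by positive constants. Put $g=G/|G|$ and $g^\perp=Jg$. Integrating (1) along rays and circles shows that $f(r)-\langle g,r\rangle$ has a limit at infinity. After a translation of the origin,
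$$f(r)=\langle g,r\rangle+h(r),\qquad h=O(|r|^{-\sigma}),\qquad \nabla h=O(|r|^{-1-\sigma}). \tag{8}$$

Define a continuous heading angle $\phi$ by
$$q=g^\perp\cos\phi+g\sin\phi,\qquad n=g^\perp\sin\phi-g\cos\phi .$$
So $\phi=0$ points down the background slope. Values of $\phi$ are read modulo $2\pi$. Let
$$u_i=\langle r_i-r_c,g^\perp\rangle,\qquad w_i=\langle r_i-r_c,g\rangle,\qquad e_i=h(r_i)-\bar h,$$
where $\bar h$ is the mean of the $h(r_i)$. Then $|e|\le B:=\sqrt M\sup|h|$, and
$$x=u\cos\phi+w\sin\phi,\qquad y=u\sin\phi-w\cos\phi. \tag{9}$$
In particular $a+c=|u|^2+|w|^2$. Finally, put $E(t)=\sup_{s\ge t}|e(s)|$.

**Lemma 2.** *In these coordinates,*
$$\dot u=(w+e)\sin\phi,\qquad \dot w=-(w+e)\cos\phi,\qquad \dot\phi=-\omega, \tag{10}$$
$$\dot b=\omega(c-a)+a\sin\phi-b\cos\phi+\langle x,e\rangle, \tag{11}$$
$$\epsilon\frac{d}{dt}\sin\phi=-a\sin\phi+\langle x,w\rangle. \tag{12}$$
*If $\cos\phi\ge0$ on $[t_1,t_2]$, then*
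$$|w(t_2)|-E(t_1)\le\big(|w(t_1)|-E(t_1)\big)\exp\Big(-\int_{t_1}^{t_2}\cos\phi\,dt\Big), \tag{13}$$
*and if $\cos\phi\le0$ there, the reverse inequality holds. The divergence of the vector field (3)–(4) is*
$$\frac{c-a}{\epsilon}+\sum_i\langle\nabla f(r_i),n\rangle. \tag{14}$$

## V. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. We consider trajectories with $a(0)>0$, which excludes a null set. Then $a(t)\ge a(0)>0$ by (5). The positive constants $K,\kappa$ and those in $O(\cdot)$ may depend on the trajectory.

We first show that every unbounded trajectory is of one of three types:

- **Downhill:** $w$ is bounded and $\phi\to0$.
- **Uphill:** $w$ is bounded and $\phi\to\pi$.
- **Stalled:** $c-a\to+\infty$, so the estimate fails to turn toward the long axis of the swarm.

We then show that unbounded trajectories of the last two types form a null set, and deduce the theorems.

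### A. The Shape of the Swarm Under a Vanishing Relative Disturbance

**Proposition 1.** *If $a\to\infty$ or $e\to0$, then the trajectory is downhill, uphill or stalled.*

*Proof.* In both cases $\nu:=E/|x|\to0$, and $|\langle x,e\rangle|\le a\nu$. Since $a\ge a(0)$, equation (12) gives
$$|w|/|x|\to0\quad\Longrightarrow\quad\sin\phi\to0. \tag{15}$$

*Step 1: the sign of $\cos\phi$ settles.* Suppose that $\cos\phi$ vanishes at $t_1<t_2$, is positive in between, and that $\nu(t_1)<1$. By (9), $|w|=|x|$ at both times. Since $|w(t_1)|>E(t_1)$, inequality (13) gives $|w(t_2)|<|w(t_1)|$. This contradicts the monotonicity of $a$. Hence either $\cos\phi>0$ for all large $t$, or $\cos\phi\le0$ for all large $t$.

Next, $\frac d{dt}\cos\phi=\omega\sin\phi$. At a critical point of $\cos\phi$ with $|\sin\phi|>\nu$ we have $\omega=b=0$, so (11) gives
$$\epsilon\frac{d^2}{dt^2}\cos\phi\ge a|\sin\phi|\,(|\sin\phi|-\nu)>0. \tag{16}$$
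If $\cos\phi$ has no limit, it has local maxima at arbitrarily late times with values bounded away from $-1$. By (16), $|\sin\phi|\le\nu$ at these maxima, so their values tend to $1$. Therefore, if $\cos\phi\le0$ eventually, then $\cos\phi$ converges, and by continuity $\phi$ converges to some $\phi_*$. Three cases remain.

*Step 2: $\cos\phi>0$ eventually.* By (13), $w$ is bounded. If $a\to\infty$, then (15) shows that the trajectory is downhill.

Let $a$ be bounded, so that $e\to0$. If $\int^\infty\cos\phi\,dt=\infty$, then $w\to0$ by (13). If the integral is finite, then $w$ converges by (10). Whenever the limit $w_\infty$ is zero, the trajectory is downhill by (15).

Suppose $w_\infty\ne0$, so that the integral is finite. Since $\omega\in L^2$, the angle $\phi$ is uniformly continuous, and therefore $\cos\phi\to0$. Then $\dot u\to\pm w_\infty$ and $a+c\to\infty$. As $a$ is bounded, the trajectory is stalled.

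*Step 3: $\cos\phi_*<0$.* If $|w|\le E$ for all large $t$, then (15) shows that the trajectory is uphill. Otherwise the reverse of (13) gives $|w|\to\infty$, and then $\frac d{dt}|w|\ge\kappa|w|$ for large $t$.

Put $x_*=u\cos\phi_*+w\sin\phi_*$. By (10),
$$\dot x_*=(w+e)\sin(\phi-\phi_*)=o\Big(\frac d{dt}|w|\Big).$$
Thus $x_*=o(|w|)$. It follows that $u=O(|w|)$, and then $x=o(|w|)$ by (9). Hence $c-a\ge|w|^2-2a\to\infty$, and the trajectory is stalled.

*Step 4: $\cos\phi\le0$ eventually and $\cos\phi_*=0$.* We show that this is impossible. By (16), every late critical point of $\cos\phi$ is a strict local minimum, so there is at most one. Thus $\cos\phi$ is eventually monotone, and it increases to $0$. This means that $\Omega:=\omega\operatorname{sign}(\sin\phi)\ge0$. Whenever $\Omega\ge0$, $\cos\phi\le0$ and $\sin\phi\neq0$, equation (11) gives
$$\epsilon\dot\Omega\ge a\,(|\sin\phi|-\nu-\Omega). \tag{17}$$
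Since $|\sin\phi|-\nu\to1$, we obtain $\liminf\Omega\ge1$. This contradicts the convergence of $\phi$. ∎

### B. Swarms of Bounded Width

When $a$ is bounded, the agents might return to the irregular part of the field infinitely often, and then $e$ need not vanish. The next lemma shows that late turns require long stays in a fixed disc.

A *crossing* of an arc $A$ is a time interval on which $\phi$ stays in $A$ and passes from one endpoint to the other.

**Lemma 3.** *Let $a$ be bounded, and let $A$ be a closed arc of length $\alpha>0$ on which $\sin\phi\cos\phi\neq0$. There is $R$ such that, for every $T$, each sufficiently late crossing of $A$ contains an interval of length at least $T$ on which all $|r_i|\le R$.*

*Proof.* On $A$ we have $|\sin\phi|,|\cos\phi|\ge\kappa$. Hence $|u|\le K(1+|w|)$ by (9).

*The heading turns little while $|w|$ is large.* Let $Y\ge2B+1$. When $|w|\ge Y$, the derivative of $|w|$ has the sign of $-\cos\phi$ and modulus at least $\kappa|w|/2$. So the times in a crossing at which $|w|\ge Y$ form an initial or final segment $I$, possibly empty, and
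$$\int_I|w|^{-1}dt\le \frac2{\kappa Y}.$$
On $I$ put $\xi=\langle u,w\rangle/|w|^2$. Equations (9) and (10) give
$$\xi\cos\phi+\sin\phi=\frac{\langle x,w\rangle}{|w|^2}=O(|w|^{-1}),\qquad \dot\xi=\xi\cos\phi+\sin\phi+O(|w|^{-1}).$$
The constants do not depend on $Y$ or on the crossing. Thus $\xi$, and with it $\tan\phi$, changes by $O(1/Y)$ between the ends of $I$. Fix $Y$ so large that the change in $\phi$ is at most $\alpha/2$.

On the remaining interval $I'$ of the crossing, $\phi$ changes by at least $\alpha/2$. By the Cauchy–Schwarz inequality,
$$|I'|\int_{I'}\omega^2dt\ge\alpha^2/4.$$
Since $\omega\in L^2$, the length of $I'$ tends to infinity for late crossings. On $I'$ we have $|w|\le Y$, so $a+c\le S$ for a fixed $S$.

*The center is bounded on $I'$.* Suppose that $|r_c(t_0)|\ge R_0$ for some $t_0\in I'$. Choose a unit interval $I_0\subset I'$ containing $t_0$. We have $|r_i-r_c|\le\sqrt S$ and $|\dot r_i|\le|r_i|+K$. So by (8), a sufficiently large fixed $R_0$ ensures that $|e|\le\kappa|x(0)|/2$ on $I_0$.

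Equation (11) then reads $\dot b=F+O(|b|)$ on $I_0$, where $F=a\sin\phi+\langle x,e\rangle$ has constant sign and $|F|\ge\kappa a(0)/2$. The first and last thirds of $I_0$ each contain a time at which $|b|\le\sqrt3\,\|b\|_{L^2(I_0)}$. Integrating between these two times gives
$$\kappa a(0)/6\le K\|b\|_{L^2(I_0)}.$$
This fails for late crossings, because $b\in L^2$. Hence $R=R_0+\sqrt S$ has the required property. ∎

**Proposition 2.** *Every unbounded trajectory is downhill, uphill or stalled.*

*Proof.* By Proposition 1 we may assume that $a$ is bounded. It suffices to prove that $e\to0$ or that the trajectory is stalled.

*Case $k_2>0$.* By (6), a stay of length $T$ in the disc of radius $R$ satisfies $k_2T\le2R+R\sqrt T\|\omega\|_{L^2}$. Such stays therefore have bounded length. By Lemma 3, no arc of the kind considered there is crossed at arbitrarily late times. Hence $\phi$ converges to some $\phi_*$.

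We claim that every agent tends to infinity. The coordinate $p_i=\langle g,r_i\rangle$ satisfies
$$\dot p_i=-(p_i+h(r_i))\cos\phi+k_2\sin\phi. \tag{18}$$
If $\cos\phi_*=0$, the right side tends to $k_2\sin\phi_*\ne0$, uniformly for $p_i$ in bounded sets. Hence $|p_i|\to\infty$.

If $\cos\phi_*\ne0$, then for large $t$ and large $|p_i|$ the derivative of $|p_i|$ has a fixed sign and modulus at least $\kappa|p_i|$. So either $|p_i|\to\infty$ or $p_i$ is bounded. In the latter case $f(r_i)$ is bounded. Writing $q_\infty=\lim q$, we get $\langle\dot r_i,q_\infty\rangle\to k_2$ from (4).

This proves the claim, and $e\to0$ follows from (8).

*Case $k_2=0$.* Apply Lemma 3 to the four arcs of length $\pi/6$ centered at the odd multiples of $\pi/4$. Put $\rho=\max_i|r_i|$. We obtain $t_0$ and $R\ge\rho(t_0)$ such that none of these arcs is crossed within a component of $\{t>t_0:\rho(t)>R\}$. On each component, $\phi$ therefore stays in an interval of length $2\pi/3$, and Lemma 1(c) applies.

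A bounded component has $\rho=R$ at both ends. Each agent travels at most $4R$ during it, so $\rho\le5R$ there. Since the trajectory is unbounded, some component is a half-line.

By Lemma 1(c), each agent converges or tends to infinity, and at least one tends to infinity. If all do, then $e\to0$. Otherwise $a+c\to\infty$, and the trajectory is stalled. ∎

### C. The Limiting Formation

**Lemma 4.** *On an unbounded downhill or uphill trajectory, $|r_c|\ge\kappa t$ for large $t$, the direction $r_c/|r_c|$ converges, and*
$$u\to u_\infty\ne0,\qquad w\to0,\qquad e=O(t^{-1-\sigma}).$$
*If $k_2=0$, there is no unbounded downhill trajectory.*

*Proof.* The coordinates $p=\langle g,r_c\rangle$ and $s=\langle g^\perp,r_c\rangle$ satisfy
$$\dot p=-(p+\bar h)\cos\phi+k_2\sin\phi,\qquad \dot s=(p+\bar h)\sin\phi+k_2\cos\phi .$$
If $p$ is unbounded, the trajectory must be uphill. Then $|p|$ grows exponentially and $\dot s/\dot p\to0$, so $r_c/|r_c|\to\pm g$.

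If $p$ is bounded, so is each $p_i=p+w_i$. For $k_2=0$, Lemma 1(c) with $m=\pm g$ would then make every agent converge, contrary to unboundedness. So $k_2>0$, $\dot s\to\pm k_2$, and $r_c/|r_c|\to\pm g^\perp$. This proves the assertions about $r_c$ and the last assertion of the lemma.

By (10), $u=o(t)$. For large $t$ the convex hull of the agents is therefore at distance at least $\kappa t/2$ from the origin. Since $|e|^2\le\sum_i(h(r_i)-h(r_c))^2$, equation (8) gives
$$|e|\le Kt^{-1-\sigma}(1+|u|). \tag{19}$$
For almost every large $t$, we have $\frac d{dt}|w|\le-\frac12|w|+|e|$ in the downhill case and $\frac d{dt}|w|\ge\frac12|w|-|e|$ in the uphill case. As $w$ is bounded, both imply
$$\int_{t_0}^t|w|\,d\tau\le K+2\int_{t_0}^t|e|\,d\tau .$$
Combining this with $|\dot u|\le|w|+|e|$ and (19), we obtain
$$|u(t)|\le K+K\int_{t_0}^t\tau^{-1-\sigma}|u(\tau)|\,d\tau .$$
By Gronwall's inequality $u$ is bounded. Hence $e=O(t^{-1-\sigma})$, and $w$ and $\dot u$ are integrable. So $u$ converges, and $w\to0$ because $\dot w$ is bounded. Finally, $|u_\infty|^2=\lim a\ge a(0)>0$. ∎

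### D. The Exceptional Initial States

We use two standard tools. The first is volume expansion, as in Rantzer's approach to almost global stability [12].

**Lemma 5.** *The initial states of stalled trajectories form a null set.*

*Proof.* Let $\Phi_t$ be the flow. For an integer $N$, let $\mathcal S_N$ consist of the initial states with all $|r_i|\le N$ along whose trajectories the divergence is at least $2M+1$ for all $t\ge N$. These sets are compact. Since $\nabla f$ is bounded, (14) shows that they cover the stalled initial states.

By Liouville's formula, for $t\ge N$,
$$\operatorname{vol}\Phi_t(\mathcal S_N)\ge\kappa_N\exp((2M+1)t)\operatorname{vol}\mathcal S_N$$
with $\kappa_N>0$. On the other hand, $|\dot r_i|\le|r_i|+\sup|h|+k_2$ gives $\operatorname{vol}\Phi_t(\mathcal S_N)\le K_N\exp(2Mt)$. Hence $\operatorname{vol}\mathcal S_N=0$. ∎

The second tool is the center-stable manifold theorem [13, Thm. III.7], applied to a time-one map. We use it in the following form.

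> If the linearization of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part, then the equilibrium has a neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ submanifold of positive codimension.

Our use of it follows the saddle-avoidance arguments of [14], [15]. Here the equilibria lie at infinity, and we reach them by a Poincaré-type compactification.

**Lemma 6.** *The initial states of unbounded uphill trajectories form a null set.*

*Proof.* Let $\beta=\min\{\sigma,1\}/2$, $\zeta=|r_c|^{-\beta}$ and $m=r_c/|r_c|$. Then $(u,w,\phi,m,\zeta)$ are coordinates on $\{r_c\ne0\}$, with $u$ and $w$ in the zero-sum subspace of $\mathbb R^M$. The dynamics consist of (10) and
$$\dot m=(I-mm^\top)v,\qquad \dot\zeta=-\beta\zeta\langle m,v\rangle,\qquad v=\langle g,m\rangle n+\zeta^{1/\beta}(\bar hn+k_2q).$$

We have $r_i=\zeta^{-1/\beta}m+u_ig^\perp+w_ig$ and $\sigma/\beta\ge2$. By (8), as $\zeta\downarrow0$ the function $h(r_i)$ is $O(\zeta^2)$, and its first derivatives in these coordinates are $O(\zeta)$. These bounds are locally uniform in the other coordinates. The same bounds hold for $\zeta^{1/\beta}$. Extending these functions by zero to $\zeta\le0$ therefore gives a $C^1$ vector field.

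By Lemma 4, an unbounded uphill trajectory converges to a point $(u_\infty,0,\pi,m_\infty,0)$, which must be an equilibrium. At that point $e$ and its derivatives vanish, so the linearized equation for $w$ is $\dot w=w$. Since $M\ge2$, the linearization has the eigenvalue $1$.

Cover the set of all such equilibria by countably many neighborhoods $U$ from the theorem. Each unbounded uphill trajectory eventually stays in one of them, so it lies on the corresponding submanifold at some integer time. Its initial state belongs to a countable union of images of null sets under $C^1$ diffeomorphisms. ∎

### E. Convergence of the Coupled System

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix any $M\ge2$, $\epsilon>0$, $k_1>0$, $k_2\ge0$ and $z^d\in\mathbb R$. For almost every initial state of (3)–(4), the following hold.*

*(a) If $k_2>0$, then every $r_i-r_c$ converges, $\lambda^q-\lambda^n$ has a positive limit, and $\dot r_i\to k_2JG/|G|$. The errors (2) are defined for large $t$, and for every $i$,*
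$$\theta=O(t^{-2-2\sigma}),\qquad \psi=O(t^{-2-2\sigma}),\qquad z(r_i)-z^d=O(t^{-1-\sigma}).$$

*(b) If $k_2=0$, then the trajectory is bounded, and for every $i$,*
$$\frac1t\int_0^t|z(r_i)-z^d|\,d\tau=o(t^{-1/2}).$$
*If, in addition, every chord of the level set $\{z=z^d\}$ makes an angle less than $\pi/4$ with the line perpendicular to $G$, then every agent converges to a point of that set.*

*Proof.* Discard the states with $a(0)=0$ and the null sets of Lemmas 5 and 6. By Proposition 2, each remaining trajectory is bounded or downhill.

(a) A bounded trajectory has $\omega\in L^2$, which contradicts (6) as $T\to\infty$. So the trajectory is unbounded and downhill, and Lemma 4 applies.

We repeatedly use the fact that $\frac d{dt}|v|\le-\kappa|v|+Kt^{-1-\sigma}$ implies $v=O(t^{-1-\sigma})$. Applied to (10), it gives $w=O(t^{-1-\sigma})$. Applied next to (12), it gives the same bound for $\sin\phi$. Finally,
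$$\frac d{dt}f(r_i)=f(r_i)\langle\nabla f(r_i),n\rangle+k_2\langle\nabla f(r_i),q\rangle. \tag{20}$$
By (8) and Lemma 4, the first inner product tends to $-1$ and the second is $O(t^{-1-\sigma})$. Hence $f(r_i)=O(t^{-1-\sigma})$ and $\dot r_i\to k_2g^\perp$.

In the basis $(g^\perp,g)$ we have $C=\operatorname{diag}(|u|^2,0)+O(|w|)$. So the eigenvalue gap tends to $|u_\infty|^2>0$, and $q^*=g^\perp+O(t^{-1-\sigma})$. The vectors $q-g^\perp$ and $\nabla z(r_c)/|\nabla z(r_c)|-g$ are also $O(t^{-1-\sigma})$. Each of $\theta$ and $\psi$ is half the squared distance between two unit vectors that differ by $O(t^{-1-\sigma})$. This gives their rates.

(b) By the last assertion of Lemma 4, the trajectory is bounded. Thus $\omega\in L^2$, which implies $\int_0^t|\omega|\,d\tau=o(\sqrt t)$. Now (7) gives the time average.

Assume the chord condition. Suppose that $\phi(t_k)$ is an odd multiple of $\pi/4$ along a sequence $t_k\to\infty$. Choose $T_k\to\infty$ so slowly that the integral of $|\omega|$ over $[t_k,t_k+T_k]$ tends to zero. By (7), the integral of $|\omega|+\sum_i|f(r_i)|$ over these intervals is bounded. They therefore contain times along which this integrand tends to zero.

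Take a limit point of the states at these times. There all agents lie on the level set, $a>0$, $b=0$, and $\phi$ is an odd multiple of $\pi/4$. By (9),
$$\pm2b=|u|^2-|w|^2=\frac1M\sum_{i<j}\big[(u_i-u_j)^2-(w_i-w_j)^2\big].$$
The agents do not all coincide, so the chord condition makes the right side positive. This is a contradiction.

Hence $\phi$ eventually stays in an interval of length $\pi/2$. By Lemma 1(c) and boundedness, every agent converges. The time average shows that each limit lies on the level set. ∎

**Remark 1.** The exceptional set cannot be omitted. In an affine field, the set $\{w=0,\ \phi=\pi\}$ is invariant, and it corresponds to the equilibrium $\theta=2$ excluded in [1]. The rates in Theorem 1 are asymptotic and are not uniform over initial states.

### F. Stability in Affine Fields

For affine fields, the setting of the unforced system in [1], we can say more. Put
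$$\mathcal T=\{\cos\phi>0,\ |w|<|x|\},\qquad V=\max\{|\sin\phi|,\ |w|/|x|\}.$$
In $\mathcal T$, the function $V$ vanishes exactly when the agents lie on a line perpendicular to $G$ and $n=-g$.

**Theorem 2.** *Let Assumption 1 hold and let $z$ be affine and nonconstant. For all $\epsilon>0$, $k_1>0$ and $k_2\ge0$:*

*(a) The set $\mathcal T$ is forward invariant and $V$ is nonincreasing in it. On every trajectory that enters $\mathcal T$, the errors $\theta$, $\psi$ and $z(r_i)-z^d$ tend to zero exponentially.*

*(b) Almost every trajectory enters $\mathcal T$. So does every trajectory with $\lambda^q(0)>\lambda^n(0)$, $\psi(0)=0$ and $\theta(0)<2$.*

*Proof.* Here $e\equiv0$.

(a) While $\cos\phi>0$, the ratio $|w|/|x|$ is nonincreasing by (5) and (10). It would equal $1$ if $\cos\phi$ reached zero, so $\mathcal T$ is invariant. By (12), $|\sin\phi|$ decreases whenever it exceeds this ratio. Thus $V$ is nonincreasing.

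Since $V<1$, the function $\cos\phi$ has a positive lower bound. So $w$ decays exponentially and $u$ has a nonzero limit. Equations (12) and (20) give exponential decay of $\sin\phi$ and $f(r_i)$. The bounds on $\theta$ and $\psi$ follow as in Theorem 1.

(b) Proposition 1 applies whenever $a(0)>0$. Stalled trajectories form a null set by Lemma 5. On an uphill trajectory, boundedness of $w$ and $\dot w=-w\cos\phi$ force $w(0)=0$, which is also a null condition. On a downhill trajectory $w\to0$, so it enters $\mathcal T$.

For the last assertion, we have $b=0$, $c<a$ and $\cos\phi>-1$ at $t=0$. If $\cos\phi(0)>0$, then initially $|w|^2=a\sin^2\phi+c\cos^2\phi<a$, so the state is in $\mathcal T$.

Otherwise $\sin\phi(0)\ne0$. By (17) with $\nu=0$, the quantity $\Omega$ becomes positive. As long as $\cos\phi\le0$, it then stays bounded away from zero and $|\sin\phi|$ increases. Hence $\cos\phi$ becomes positive in finite time. At the transition $|w|=|x|$, and immediately afterward $|w|<|x|$. ∎

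## VI. Limitations of the Strategy

### A. Instantaneous Perception Can Be Trapped

The formal limit $\epsilon=0$ replaces $q$ in (4) by a continuously chosen principal eigenvector. Theorem 1 fails for that system. Our example uses the speed profile of Maxwell's fish-eye lens, which Reinhardt and Miskin [16] use to make two-motor robots orbit.

**Proposition 3.** *For every $k_2\ge0$ there is a smooth field satisfying Assumption 2 with the following property. For a nonempty open set of initial positions, two agents driven by the exact eigenvector $q=(r_2-r_1)/|r_2-r_1|$ satisfy $f(r_i(t))\ge1$ for all $t\ge0$.*

*Proof.* Let $f=1+|r|^2$ on the disc of radius $3\sqrt{2+k_2}+1$. Extend $f$ smoothly so that it is affine and nonconstant outside a larger disc. The distance $\ell=|r_2-r_1|$ is constant, and we take $0<\ell<1$.

Put $X=\langle r_c,q\rangle$ and $Y=\langle r_c,n\rangle$. While both agents are in the disc, the frame turns at rate $(f(r_2)-f(r_1))/\ell=2X$. Hence
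$$\dot X=k_2+2XY,\qquad \dot Y=1+\ell^2/4+Y^2-X^2 .$$
For $Z=Y+\mathrm iX$ this reads $\dot Z=Z^2-Z_*^2$, where $Z_*^2=-(1+\ell^2/4+\mathrm ik_2)$. Choose $Z_*$ continuously in $\ell$, with $\operatorname{Re}Z_*\le0$.

The quotient $W=(Z-Z_*)/(Z+Z_*)$ satisfies $\dot W=2Z_*W$. So the open condition $|W|<1/2$ persists. It implies $|r_c|=|Z|\le3|Z_*|\le3\sqrt{2+k_2}$, and therefore neither agent leaves the disc. ∎

### B. Closed Level Curves and Point Sources

The widening that frees the swarm from local minima also prevents it from remaining near a bounded target.

**Proposition 4.** *Consider (3)–(4) with any $C^1$ field and any $\epsilon>0$.*

*(a) If $k_2>0$, the swarm cannot stay in a disc of radius $R$ for a time longer than*
$$\frac{4R}{k_2}+\frac{MR^4}{2\epsilon k_2^2}.$$

*(b) If $k_2=0$ and $\{z=z^d\}$ is a single point, then every trajectory with $a(0)>0$ is unbounded.*

*Proof.* (a) Center the disc at the origin. During the stay $a\le MR^2$, so (5) gives $\int\omega^2dt\le MR^2/(2\epsilon)$. By (6),
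$$k_2T\le2R+R^2\sqrt{\frac{MT}{2\epsilon}}\le2R+\frac{k_2T}2+\frac{MR^4}{4\epsilon k_2},$$
which is the stated bound.

(b) On a bounded trajectory $\omega\in L^2$. Then (7) gives times $t_k\to\infty$ along which $\sum_i|f(r_i)|\to0$. All agents approach the single zero of $f$ along these times, so $a(t_k)\to0$. This contradicts (5). ∎

**Remark 2.** Proposition 4 shows that Theorem 1(a) cannot be extended to tracking a closed level curve under this control law. It is consistent with the experiments of [1], which have finite duration and in some cases include formation terms.

## VII. Conclusion

On a complete graph with a common initial estimate, the active perception loop with positive gains tracks the desired level of an asymptotically affine field from almost every initial state. This holds for every perception time constant and in the presence of local minima. A positive limiting eigenvalue gap is part of the conclusion. The result depends on the perception lag, since it fails for exact eigenvectors. Incomplete graphs and unequal initial estimates remain open. So does the design of a formation term that permits permanent tracking of closed curves while preserving the escape from local minima.

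## VIII. Proofs of the Information Dynamics

*Proof of Lemma 1.* Since $I-qq^\top=nn^\top$ and $n^\top Cq=b$, equation (3) gives $\dot q=\omega n$, and hence $\dot n=-\omega q$. Let $\tilde f_i=f(r_i)-\frac1M\sum_jf(r_j)$. By (4), $\dot r_i-\dot r_c=\tilde f_in$, so
$$\dot x=\omega y,\qquad \dot y=\tilde f-\omega x. \tag{21}$$
Thus $\dot a=2\omega b=2\epsilon\omega^2$, which proves (a).

For (b), integrate the identities
$$\frac d{dt}\langle r_i,q\rangle=k_2+\omega\langle r_i,n\rangle,\qquad \frac d{dt}\langle r_i,n\rangle=f(r_i)-\omega\langle r_i,q\rangle .$$
The first gives (6). For $k_2=0$ we have $\frac d{dt}f(r_i)=f(r_i)\langle\nabla f(r_i),n\rangle$, so $f(r_i)$ never changes sign. The second identity then gives (7).

For (c), the derivative $\frac d{dt}\langle r_i,m\rangle=f(r_i)\langle n,m\rangle$ has constant sign and modulus at least $|\dot r_i|/2$. This bounds the distance traveled. On a half-line, the monotone function $\langle r_i,m\rangle$ either diverges or converges, and in the latter case the path has finite length. ∎

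*Proof of Lemma 2.* By (8), $\tilde f=w+e$. Projecting $\dot r_i-\dot r_c=\tilde f_in$ onto $g^\perp$ and $g$ gives the first two equations of (10). The definition of $\phi$ gives $\dot q=-\dot\phi\,n$, which is the third.

By (21), $\dot b=\omega(c-a)+\langle x,w+e\rangle$. By (9), $w=x\sin\phi-y\cos\phi$, so
$$\langle x,w\rangle=a\sin\phi-b\cos\phi .$$
This proves (11). It also proves (12), since $\epsilon\frac d{dt}\sin\phi=-b\cos\phi$.

Let $\Lambda=\exp(-\int_{t_1}^{t_2}\cos\phi\,dt)$. If $\cos\phi$ does not change sign on $[t_1,t_2]$, variation of constants in (10) gives
$$|w(t_2)-\Lambda w(t_1)|\le|1-\Lambda|\,E(t_1).$$
This implies (13) when $\Lambda\le1$, and its reverse when $\Lambda\ge1$.

Finally, at fixed positions (9) gives $\partial_\phi x=-y$ and $\partial_\phi y=x$. Thus $\partial_\phi(-b/\epsilon)=(c-a)/\epsilon$. Adding the divergences of (4) with respect to the $r_i$ gives (14). ∎
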